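\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\Pk}{\mathcal{P}_k}

\begin{document}

\title[On the equations of the Boundary Control method]
{On a short derivation of the Boundary Control method equations
for one scalar observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent {\bf Abstract.} We give a short proof of the theorem of
Avdonin, Mikhaylov and Mikhaylov on recovering the spectrum of a
non-selfadjoint generator, with multiplicities, from one admissible
scalar observation. As in their theorem, the root vectors form a
Riesz basis, the dual system is spectrally controllable by $H^1_0$
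controls, the source is generic, and controls producing the same
state are identified. The proof rests on the symmetry of the
connecting operator and treats all vectors of a Jordan chain at once.

\section{Introduction.}

Let $A$ generate a strongly continuous semigroup in a Hilbert space
$H$, and let $O$ be an admissible scalar observation functional. In
the inverse source problem for the system
\begin{equation}
\label{sys}
\left\{
\begin{array}l
u_t=Au,\quad t>0,\\
u(0)=a,
\end{array}
\right.
\end{equation}
neither $A$ nor $a$ is known. One measures $y(t)=Ou(t)$ for $0<t<2T$
and looks for the eigenvalues of $A$ and their multiplicities.

When $y$ is a finite sum of exponentials, this is a spectral
estimation problem. It can be solved by means of a pencil of Hankel
matrices, see \cite{HS} and, for multiple exponents, \cite{FMS}. The
Boundary Control (BC) method \cite{B} was applied to finite sums in
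\cite{ABN,AB} and to infinite ones in \cite{AGM,AM}; an application
to the Schr\"odinger equation is given in \cite{AMR}. The BC
equations for the abstract system (\ref{sys}) were introduced in
\cite{MM}. (Our account of these papers on the BC method follows
\cite{AMM}.)

Operators with Jordan chains were treated by Avdonin, Mikhaylov and
Mikhaylov \cite[Theorem 1]{AMM}. Suppose that the root vectors of $A$
form a Riesz basis, the dual system is spectrally controllable in
time $T$ by $H^1_0$ controls, and $a$ is generic. Their theorem says
that the eigenvalues of the problem
\begin{equation}
\label{main}
\int_0^{2T}\bigl(y'(t)-\lambda y(t)\bigr)\overline{f(t-T+\tau)}\,dt=0,
\quad 0<\tau<T,
\end{equation}
are those of $A$, and that its root vectors are the controls which
produce the root vectors of $A^*$. The proof in \cite{AMM} is the only
one known to us in this generality. It expands the state produced by
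an unknown solution in root vectors, regroups the result into a series
of functions $t^je^{\lambda_kt}$, and uses the minimality of this
family \cite{AI}. The resulting triangular systems are solved
separately for $\lambda\ne\lambda_k$ and $\lambda=\lambda_k$, and the
procedure is repeated along the Jordan chain.

Here these steps are replaced by one change in the order of
integration. After the substitution $s=T-\tau$, equation (\ref{main})
is built from the operator with the symmetric kernel $y(t+s)$. If we
test the equation against a spectral control, we can move this
operator from the unknown function onto the control. There it gives a
single exponential times a polynomial of known degree. Counting
degrees then turns (\ref{main}) into the eigenvalue equation for
$A^*$. The argument needs no infinite series, no results on families
of exponentials and no induction along the chain.

The equations themselves, the duality (\ref{dual}) and the idea of the
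direct half of the proof are taken from \cite{MM,AMM}. Factoring a
Hankel operator through the state space is standard in realization
theory \cite{HK} and in the BC method. Isolating exponential monomials
by averaging the translates of a function is a classical device from
the theory of mean-periodic functions \cite{S}. A related principle
appears in \cite{EZW}: for a finite-dimensional controllable system
with a persistently exciting input, the range of a Hankel integral
operator is dense in the space of trajectories. We use no result of
these papers as a step of the proof.

The second section describes the connecting operator and fixes the
meaning of (\ref{main}). The third contains the theorem and its proof.
In the last one we deduce, under the same assumptions, the extension
of $y$ to all $t>0$.

\section{The dual system and the connecting operator.}

The space $H$ is complex and the observation takes values in $\C$. The
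scalar case is written as $Y=\mathbb{R}$ in \cite{AMM}; a real system
is covered by complexification. We write $(\cdot,\cdot)$ and
$\langle\cdot,\cdot\rangle$ for the inner products of $H$ and
$L_2(0,T)$, both linear in the first argument. Controls are extended
by zero outside $(0,T)$.

Throughout, the system is well posed in the usual sense \cite{TW},
which is implicit in \cite{AMM}. That is, $A$ generates a strongly
continuous semigroup $e^{tA}$, and the linear functional
$O:D(A)\to\C$ is admissible: the map $(\Ob x)(t)=Oe^{tA}x$ extends
from $D(A)$ to a bounded operator from $H$ to $L_2(0,T')$ for every
$T'>0$. The observation is $y=\Ob a$. The identity
\begin{equation}
\label{shift}
(\Ob x)(t+s)=(\Ob e^{sA}x)(t),\quad s\geqslant0,
\end{equation}
is clear for $x\in D(A)$, and by continuity it holds for all $x\in H$
and almost all $t$.

The dual system is
\begin{equation}
\label{dualsys}
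\left\{
\begin{array}l
v_t+A^*v=O^*f,\quad 0<t<T,\\
v(T)=0.
\end{array}
\right.
\end{equation}
Its \emph{control operator} $W:L_2(0,T)\to H$ is
$Wf=v(0)=-\int_0^Te^{tA^*}O^*f(t)\,dt$. In weak form, which may be
taken as the definition of $W$,
\begin{equation}
\label{dual}
\langle\Ob x,f\rangle=-(x,Wf),\quad x\in H,\ f\in L_2(0,T).
\end{equation}

We use the \emph{connecting operator} in the conjugate-linear form
\begin{equation*}
(Cf)(s)=\int_0^Ty(t+s)\overline{f(t)}\,dt
=\int_0^{2T}y(t)\overline{f(t-s)}\,dt,\quad 0\leqslant s\leqslant T.
\end{equation*}
It is determined by the values of $y$ on $(0,2T)$.

\begin{lemma}
For $f,h\in L_2(0,T)$ we have
\begin{gather}
(Cf)(s)=-(a,e^{sA^*}Wf),\label{repr}\\
\langle Cf,h\rangle=\langle Ch,f\rangle.\label{sym}
\end{gather}
If $h\in H^1_0(0,T)$, then
\begin{equation}
\label{der}
(Ch)'=-C(h').
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{shift}) and (\ref{dual}),
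$(Cf)(s)=\langle\Ob e^{sA}a,f\rangle=-(e^{sA}a,Wf)$. Both sides of
(\ref{sym}) equal
$\int_0^T\!\int_0^Ty(t+s)\overline{f(t)}\,\overline{h(s)}\,dt\,ds$.
Finally, the extension of $h\in H^1_0(0,T)$ by zero belongs to
$H^1(\mathbb{R})$, so the second formula for $Ch$ can be
differentiated under the integral sign.
\end{proof}

With $s=T-\tau$, equation (\ref{main}) is the case $g=0$ of
\begin{equation}
\label{pencil}
(Cf)'-\lambda Cf=Cg\quad\text{on }(0,T).
\end{equation}
We allow all $f,g\in L_2(0,T)$ and take the derivative in the sense of
distributions, since $y$ need not be differentiable. The functions
$Cf$ and $Cg$ are continuous by (\ref{repr}), so (\ref{pencil})
implies $Cf\in C^1[0,T]$.

We call $f$ \emph{trivial} if $Cf=0$, and write $f\sim g$ if $f-g$ is
trivial. This relation is determined by the data. A trivial function
solves (\ref{main}) for every $\lambda$ and has to be counted as zero
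(see Remark \ref{r1}). Accordingly, $g_1,\ldots,g_m$ is a
\emph{Jordan chain} of (\ref{main}) at $\lambda$ if $g_1$ is not
trivial and
\begin{equation*}
(Cg_j)'-\lambda Cg_j=Cg_{j-1},\quad j=1,\ldots,m,\qquad g_0:=0.
\end{equation*}
In this case $\lambda$ is an \emph{eigenvalue} of (\ref{main}), and
the $g_j$ are its \emph{root vectors}.

\section{Equations of the BC method.}

The hypotheses are those of \cite{AMM}, with the biorthogonal
normalization used there.

\begin{assumption}
\label{A1}
\begin{itemize}
\item[a)] The spectrum of $A$ is a sequence of distinct eigenvalues
$\lambda_k$ of finite algebraic multiplicities $L_k$. There are
biorthogonal Riesz bases $\{\phi_k^i\}$ and $\{\psi_k^i\}$ of $H$,
$k\in\N$, $1\leqslant i\leqslant L_k$, with
\begin{equation*}
(A-\lambda_k)\phi_k^i=\phi_k^{i-1},\qquad
(A^*-\overline\lambda_k)\psi_k^i=\psi_k^{i+1},
\end{equation*}
where $\phi_k^0=\psi_k^{L_k+1}=0$.
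\item[b)] Spectral controllability holds for (\ref{dualsys}): each
$\psi_k^i$ equals $Wf_k^i$ for some $f_k^i\in H^1_0(0,T)$.
\end{itemize}
\end{assumption}

The coefficients of the source in the basis $\{\phi_k^i\}$ are
$a_k^i=(a,\psi_k^i)$. The source is \emph{generic} if none of them
vanishes. We need this only for $i=L_k$. We denote by $\Pk$ the
$L_k$-dimensional space of functions $q(t)e^{\lambda_kt}$, where $q$
is a polynomial of degree less than $L_k$.

\begin{theorem}
\label{th}
Let the system (\ref{sys}) with scalar observation be well posed and
satisfy Assumption \ref{A1}. Let $a_k^{L_k}\ne0$ for all $k$, as is
the case for a generic source. Then:
\begin{itemize}
\item[a)] $f\sim g$ if and only if $Wf=Wg$.
\item[b)] The set of eigenvalues of (\ref{main}) is the spectrum
of $A$.
\item[c)] The controls $f_k^{L_k},\ldots,f_k^1$ form a Jordan chain of
(\ref{main}) at $\lambda_k$. The Jordan chains at $\lambda_k$ are
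exactly the sequences $g_1,\ldots,g_m$ with $m\leqslant L_k$ and
\begin{equation}
\label{chains}
g_j\sim\sum_{l=1}^jc_lf_k^{L_k-j+l},\quad j=1,\ldots,m,
\end{equation}
where $c_1,\ldots,c_m\in\C$ and $c_1\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
We show that for all $f,g\in L_2(0,T)$ and $\lambda\in\C$, equation
(\ref{pencil}) is equivalent to
\begin{equation}
\label{state}
Wf\in D(A^*),\qquad (A^*-\overline\lambda)Wf=Wg.
\end{equation}
If (\ref{state}) holds, differentiation of (\ref{repr}) gives
(\ref{pencil}).

Conversely, let (\ref{pencil}) hold. For $h\in H^1_0(0,T)$,
integration by parts, (\ref{sym}) and (\ref{der}) give
\begin{equation*}
\langle(Cf)',h\rangle=-\langle Cf,h'\rangle
=-\langle C(h'),f\rangle=\langle(Ch)',f\rangle.
\end{equation*}
We take the inner product of (\ref{pencil}) with $h$ and apply
(\ref{sym}) to the other two terms. The result is that $p=Ch$
satisfies
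\begin{equation}
\label{test}
\langle p'-\lambda p,f\rangle=\langle p,g\rangle.
\end{equation}
Choose $h=f_k^i$. By (\ref{repr}),
\begin{equation}
\label{poly}
(Cf_k^i)(t)=-(a,e^{tA^*}\psi_k^i)
=-e^{\lambda_kt}\sum_{j=i}^{L_k}a_k^j\frac{t^{j-i}}{(j-i)!}.
\end{equation}
Since $a_k^{L_k}\ne0$, the polynomials here have degrees
$L_k-1,\ldots,1,0$ for $i=1,\ldots,L_k$. So the functions
(\ref{poly}) span $\Pk$, and (\ref{test}) holds for every $p\in\Pk$.

For $x=\phi_k^i$ the function
\begin{equation*}
p(t)=(\Ob x)(t)=e^{\lambda_kt}\sum_{j=1}^i
\frac{t^{i-j}}{(i-j)!}\,O\phi_k^j
\end{equation*}
lies in $\Pk$, and $p'=\Ob Ax$. For this $p$, the duality
(\ref{dual}) turns (\ref{test}) into
\begin{equation}
\label{weak}
((A-\lambda)x,Wf)=(x,Wg).
\end{equation}
Hence (\ref{weak}) holds on the linear span $\Phi$ of all $\phi_k^i$.
A resolvent of $A$ is an isomorphism of $H$ onto $D(A)$ with the graph
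norm, and it maps the dense subspace $\Phi$ onto itself. Thus $\Phi$
is dense in $D(A)$ in that norm, and (\ref{weak}) holds for all
$x\in D(A)$. This is (\ref{state}).

It remains to read off the assertions. For $f=0$ the equivalence says
that $Cg=0$ if and only if $Wg=0$, which is a). Therefore
$g_1,\ldots,g_m$ is a Jordan chain of (\ref{main}) at $\lambda$ if and
only if $Wg_1,\ldots,Wg_m$ is a Jordan chain of $A^*$ at
$\overline\lambda$. A root vector of $A^*$ at $\overline\lambda$ is
orthogonal to all $\phi_n^i$ with $\lambda_n\ne\lambda$. So such a
chain exists only if $\lambda=\lambda_k$ for some $k$, and then it
lies in the span of $\psi_k^1,\ldots,\psi_k^{L_k}$. On this span
$A^*-\overline\lambda_k$ is the shift $\psi_k^i\mapsto\psi_k^{i+1}$,
whose Jordan chains are
\begin{equation*}
\sum_{l=1}^jc_l\psi_k^{L_k-j+l},\quad j=1,\ldots,m,\qquad
m\leqslant L_k,\quad c_1\ne0.
\end{equation*}
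As $\psi_k^i=Wf_k^i$, this proves b) and c).
\end{proof}

\begin{remark}
\label{r1}
By part a), discarding trivial functions means identifying controls
that produce the same state. This is done tacitly in \cite{AMM}, where
the proof determines $Wf$ and then names $f$. The identification
cannot be avoided. For $f=f_k^{L_k}$, the function
$f'+\overline\lambda_kf$ is trivial by (\ref{der}) and (\ref{poly}),
and it is not zero, because $f\ne0$ and $f(0)=0$. Since
$f_k^i\in H^1_0(0,T)$, the theorem also holds if solutions of
(\ref{main}) are sought only in $H^1_0(0,T)$.
\end{remark}

\begin{remark}
The condition on the source is necessary for the conclusion: if
$a_k^{L_k}=0$, then $f_k^{L_k}$ is trivial by (\ref{poly}). We also
note that \cite[Remark 1]{AMM} lists only the terms $l=1$ and $l=j$ of
(\ref{chains}). In a general chain of length at least three the
intermediate terms are present too.
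\end{remark}

\section{Application to the extension of the observation.}

In \cite[Section 3]{AMM} the observation is continued beyond $2T$ by a
recursive computation of its coefficients. Theorem \ref{th} reduces
this to one linear system of size $L_k$ for each eigenvalue, with no
normalization of the chain.

\begin{proposition}
Under the hypotheses of Theorem \ref{th}, let $g_1,\ldots,g_{L_k}$ be
any Jordan chain of (\ref{main}) at $\lambda_k$ of maximal length.
There is exactly one $p_k\in\Pk$ with
\begin{equation}
\label{mom}
\langle p_k,g_j\rangle=\langle y,g_j\rangle,\quad j=1,\ldots,L_k.
\end{equation}
Moreover, $y=\sum_{k=1}^\infty p_k$ in $L_2(0,T')$ for every $T'>0$.
\end{proposition}

\begin{proof}
By (\ref{dual}), $\langle\Ob\phi_k^i,f_k^j\rangle=-\delta_{ij}$, so
the functions $\Ob\phi_k^i$, $1\leqslant i\leqslant L_k$, form a basis
of $\Pk$. We write $p_k=\Ob x$ with $x=\sum_ix^i\phi_k^i$. Then
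(\ref{mom}) reads $(x-a,Wg_j)=0$ for all $j$. By (\ref{chains}), the
vectors $Wg_j$ have the same span as $\psi_k^1,\ldots,\psi_k^{L_k}$.
Hence (\ref{mom}) holds if and only if $x^i=a_k^i$ for all $i$. The
last assertion follows by applying the bounded operator
$\Ob:H\to L_2(0,T')$ to the expansion $a=\sum_k\sum_ia_k^i\phi_k^i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} S. Avdonin, A. Bulanova, \emph{Boundary control approach
to the spectral estimation problem. The case of multiple poles}, Math.
Control Signals Systems 22 (2011), 245--265.

\bibitem{ABN} S. Avdonin, A. Bulanova, D. Nicolsky, \emph{Boundary
control approach to the spectral estimation problem. The case of
simple poles}, Sampl. Theory Signal Image Process. 8 (2009), 225--248.

\bibitem{AGM} S. Avdonin, F. Gesztesy, K. Makarov, \emph{Spectral
estimation and inverse initial boundary value problems}, Inverse
Probl. Imaging 4 (2010), 1--9.

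\bibitem{AI} S. A. Avdonin, S. A. Ivanov, \emph{Families of
Exponentials}, Cambridge University Press, 1995.

\bibitem{AMM} S. A. Avdonin, A. S. Mikhaylov, V. S. Mikhaylov,
\emph{On some applications of the Boundary Control method to spectral
estimation and inverse problems}, Nanosystems: Physics, Chemistry,
Mathematics 6 (2015), no. 1, 63--78. Numbering refers to the arXiv
version of May 2025.

\bibitem{AM} S. A. Avdonin, V. S. Mikhaylov, \emph{Spectral estimation
problem in infinite dimensional spaces}, J. Math. Sci. 206 (2015),
no. 3, 231--240.

\bibitem{AMR} S. A. Avdonin, V. S. Mikhaylov, K. Ramdani,
\emph{Reconstructing the potential for the 1D Schr\"odinger equation
from boundary measurements}, arXiv:1111.2594.

\bibitem{B} M. I. Belishev, \emph{Recent progress in the boundary
control method}, Inverse Problems 23 (2007), no. 5, R1--R67.

\bibitem{EZW} F. A. Engeln, M. Zag\'orowska, J.-W. van Wingerden,
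\emph{Data-driven representation of continuous-time linear
time-invariant behaviors via Hankel integral operators},
arXiv:2611.09530.

\bibitem{FMS} L. Fermo, C. van der Mee, S. Seatzu, \emph{Parameter
estimation of monomial-exponential sums}, arXiv:1310.7095.

\bibitem{HK} B. L. Ho, R. E. Kalman, \emph{Effective construction of
linear state-variable models from input/output functions},
Regelungstechnik 14 (1966), 545--548.

\bibitem{HS} Y. Hua, T. K. Sarkar, \emph{Matrix pencil method for
estimating parameters of exponentially damped/undamped sinusoids in
noise}, IEEE Trans. Acoust. Speech Signal Process. 38 (1990),
814--824.

\bibitem{MM} A. S. Mikhaylov, V. S. Mikhaylov, \emph{Equations of the
Boundary Control method for the inverse source problem}, J. Math. Sci.
194 (2013), no. 1, 67--71.

\bibitem{S} L. Schwartz, \emph{Th\'eorie g\'en\'erale des fonctions
moyenne-p\'eriodiques}, Ann. of Math. 48 (1947), 857--929.

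\bibitem{TW} M. Tucsnak, G. Weiss, \emph{Observation and Control for
Operator Semigroups}, Birkh\"auser, 2009.

\end{thebibliography}

\end{document}
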